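# Convergence Analysis for a General System of Variational Inequalities in a Parameter Range Determined by the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract :** We seek a common solution of a variational inequality and of the general system of two variational inequalities over a closed convex subset $C$ of a real Hilbert space. All three mappings are inverse strongly monotone. Those of the system have constants $d_1,d_2$, and its parameters are usually restricted by $\lambda_i\le 2d_i$. Using angles between subspaces tangent to $C$, we define a number $c(C)\in\{-1\}\cup[0,1]$. We prove that a viscosity-type iteration with suitable control sequences converges strongly whenever a common solution exists and
$$\lambda_1\lambda_2-c(C)(2d_1-\lambda_1)(2d_2-\lambda_2)\le 4d_1d_2 .$$
For boxes and orthants this reads $\lambda_1\lambda_2\le4d_1d_2$. The condition is exact for each individual $C$ not contained in a line: when it fails, there are mappings for which the solution set is nonconvex and the variational inequality defining the limit has no solution.

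**Keywords :** general system of variational inequalities; nonexpansive mappings; Friedrichs angle; strong convergence.

**2020 Mathematics Subject Classification :** 47H09; 47J20; 47J25; 49J40.

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The fixed point set of a mapping $T$ is written $\operatorname{Fix}(T)$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $\alpha<1$.

Given $d,\eta>0$, we say that $D:C\to H$ is *$d$-inverse strongly monotone*, and that $F:C\to H$ is *$\eta$-strongly monotone*, if for all $x,y\in C$
$$\langle Dx-Dy,x-y\rangle\ge d\|Dx-Dy\|^2,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2 .$$
We write $VI(C,D)$ for the set of $x^*\in C$ satisfying the *variational inequality* $\langle Dx^*,x-x^*\rangle\ge0$ for all $x\in C$.

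In 2008, extending a problem of Verma [1], Ceng, Wang and Yao [2] considered the *general system of variational inequalities*: find $(x^*,y^*)\in C\times C$ with
$$
\begin{aligned}
\langle\lambda_1D_1y^*+x^*-y^*,\,x-x^*\rangle&\ge0,\quad\forall x\in C,\\
\langle\lambda_2D_2x^*+y^*-x^*,\,x-y^*\rangle&\ge0,\quad\forall x\in C.
\end{aligned}\tag{1.1}
$$
Equivalently, $y^*=P_C(I-\lambda_2D_2)x^*$ and $x^*$ is a fixed point of
$$G=P_C(I-\lambda_1D_1)P_C(I-\lambda_2D_2).$$
The solutions depend on $\lambda_1,\lambda_2>0$. A restriction on these numbers therefore restricts the class of problems, and cannot be met by tuning an algorithm.

In 2018, building on [2] and on the viscosity method of Marino and Xu [3], Siriyan and Kangtunyakarn obtained the following result.

**Theorem 1.1** ([4, Theorem 3.1]). *Let $D,D_1,D_2$ be inverse strongly monotone with constants $d,d_1,d_2$, and let $\Omega=\operatorname{Fix}(G)\cap VI(C,D)\ne\emptyset$. Let $f$ be an $\alpha$-contraction on $H$, and let $\overline A$ be a convex combination of bounded linear operators $A_k$ with $\langle A_kx,x\rangle\ge\bar\gamma\|x\|^2$. Assume $0<\gamma<\bar\gamma/(2\alpha)$, $0<\lambda<2d$ and $0<\lambda_1,\lambda_2<2\min\{d_1,d_2\}$. Starting from $x_1\in C$, put*
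$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C(I-\lambda D)\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\overline A)Gx_n\big).\tag{1.2}$$
*If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\{\beta_n\}$ lies in a compact subset of $(0,1)$, and both sequences have bounded variation, then $\{x_n\}$ converges strongly to the point $x^*=P_\Omega(I-\overline A+\gamma f)x^*$.*

There are many related theorems, with further constraints or further mappings; see for instance [5–7]. Those known to us for inverse strongly monotone mappings keep each $I-\lambda_iD_i$ nonexpansive. In the notation
$$\theta_i=\frac{\lambda_i}{2d_i}\qquad(i=1,2),$$
they require $\theta_1,\theta_2\le1$.

The closest result we know that goes further is the composition rule for conically averaged mappings of Bartz, Dao and Phan [8, Theorem 2.7]; see also Giselsson and Moursi [9]. Applied to the four factors of $G$, it covers the case in which one $\theta_i$ exceeds $1$, the other is below $1$, and
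$$\theta_1\theta_2-2(1-\theta_1)(1-\theta_2)<1.\tag{1.3}$$
This forces $\lambda_i<3d_i$, and it does not use the fact that both projections are onto the same set.

In this paper we determine the admissible parameters for each given set $C$. For $x\in C$, define the tangent cone and its lineality space by
$$K_x=\overline{\textstyle\bigcup_{t>0}t(C-x)},\qquad L_x=K_x\cap(-K_x).$$
The cosine of the *Friedrichs angle* between closed subspaces $L,M$ (see [10]) is
$$c(L,M)=\sup\{\langle u,v\rangle:\ u\in L,\ v\in M,\ u,v\perp L\cap M,\ \|u\|,\|v\|\le1\}.$$
We set
$$c(C)=\begin{cases}-1&\text{if $C$ is an affine subspace},\\ \sup_{x,y\in C}c(L_x,L_y)&\text{otherwise.}\end{cases}$$
Our condition is
$$\theta_1\theta_2-c(C)(1-\theta_1)(1-\theta_2)\le1.\tag{1.4}$$
It holds whenever $\theta_1,\theta_2\le1$, and also in the case covered by (1.3). Example 4.1 gives the following special cases.

| Set $C$ | $c(C)$ | Condition (1.4) |
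|---|---|---|
| affine subspace | $-1$ | $d_1/\lambda_1+d_2/\lambda_2\ge1$ |
| non-affine order interval in $L^2$, such as a box or an orthant | $0$ | $\lambda_1\lambda_2\le4d_1d_2$ |
| non-affine polyhedron | in $[0,1)$ | depends on the angles between faces |
| ball of dimension at least $2$, or nonpolyhedral set in $\mathbb R^N$ | $1$ | $\lambda_1/d_1+\lambda_2/d_2\le4$ |

The first, second and fourth rows say that the harmonic, geometric and arithmetic mean of $\theta_1,\theta_2$, respectively, is at most $1$. In the first two rows either parameter may be arbitrarily large if the other is small enough. The first row resembles the condition in [8] that two comonotonicity moduli have a nonnegative sum.

Theorem 3.1 gives strong convergence under (1.4) to the limit described in Theorem 1.1. It uses a different iteration, because (1.2) can fail in the larger range (Example 4.2). Theorem 3.2 shows that (1.4) cannot be weakened for any set $C$ that is not contained in a line.

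## 2 Preliminaries

We first record known facts, and then prove the geometric lemmas on which the main theorem rests. The polar cone $K_x^\circ$ is the normal cone of $C$ at $x$. Its orthogonal complement is $L_x$, so
$$L_x^\perp=\overline{K_x^\circ-K_x^\circ}.\tag{2.1}$$

**Lemma 2.1** ([11]).

(i) *For $x\in C$, we have $x=P_Cz$ if and only if $z-x\in K_x^\circ$. Moreover, $\|P_Cz-P_Cw\|^2\le\langle z-w,P_Cz-P_Cw\rangle$.*

(ii) *If $T:C\to C$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex, and it is nonempty when $C$ is bounded. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x=Tx$.*

(iii) *$D$ is $d$-inverse strongly monotone if and only if $I-2dD$ is nonexpansive. In that case, for $0<\lambda<2d$, the mapping $T=P_C(I-\lambda D)$ is nonexpansive, $\operatorname{Fix}(T)=VI(C,D)$, and with $\nu=1-\lambda/(2d)$,*
$$\|Tx-x^*\|^2\le\|x-x^*\|^2-\nu\|x-Tx\|^2\qquad(x\in C,\ x^*\in\operatorname{Fix}(T)).\tag{2.2}$$

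(iv) *If $F$ is strongly monotone and Lipschitz, then $VI(C,F)$ is a singleton.*

**Lemma 2.2** ([12]). *For $x\in C$ and $h\in H$, we have $P_C(x+th)=x+tP_{K_x}h+o(t)$ as $t\downarrow0$.*

**Lemma 2.3** (see [13]). *Let $s_n,b\ge0$, and suppose that for all large $n$ we have $t_n\in[0,1]$ and $s_{n+1}\le(1-t_n)s_n+t_nb$. If $\sum t_n=\infty$, then $\limsup s_n\le b$.*

The next estimate is of the kind used for Yamada's hybrid steepest descent method [14].

**Lemma 2.4.** *Let $F$ be $\eta$-strongly monotone and $\ell$-Lipschitz, and let $0\le\alpha\le\eta/(2\ell^2)$. For $x,x^*\in C$, the point $z=P_C(x-\alpha Fx)$ satisfies*
$$\|z-x^*\|^2\le\|x-x^*\|^2-\tfrac12\|x-z\|^2-\alpha\eta\|z-x^*\|^2-2\alpha\langle Fx^*,z-x^*\rangle .$$

*Proof.* Lemma 2.1(i) gives
$$\|z-x^*\|^2\le\|x-x^*\|^2-\|x-z\|^2-2\alpha\langle Fx,z-x^*\rangle.$$
It remains to note that
$$2\langle Fx-Fx^*,z-x^*\rangle\ge2\eta\|z-x^*\|^2-2\ell\|x-z\|\|z-x^*\|\ge\eta\|z-x^*\|^2-\frac{\ell^2}{\eta}\|x-z\|^2.\qquad\square$$

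A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative. If the curve $x(\cdot)$ lies in $C$, its two one-sided difference quotients show that
$$x'(t)\in L_{x(t)}\quad\text{at every interior point of differentiability}.\tag{2.3}$$
The next lemma says that a set with $c(C)<1$ has no curvature. For polyhedric sets, a formula of this type follows from the work of Haraux [15]. Here we use only the bound on the angles.

**Lemma 2.5.** *Suppose that $c(C)<1$. Let $z:[0,1]\to H$ be Lipschitz and let $x(t)=P_Cz(t)$. Then*
$$x'(t)=P_{L_{x(t)}}z'(t)\quad\text{for almost every }t.$$

*Proof.* This is clear if $C$ is affine, so let $c=c(C)\in[0,1)$. Write $L(t)=L_{x(t)}$ and $n(t)=z(t)-x(t)$. Then $n(t)\perp L(t)$ for every $t$. Let $J\subseteq(0,1)$ be the set, of full measure, on which $x$ and $z$ are differentiable. Put $h(t)=P_{L(t)}n'(t)$ for $t\in J$. By (2.3), it suffices to prove that $h(t)=0$ for all but countably many $t\in J$.

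We first check that $h$ has separable range, using the invariance argument of [16]. Start from $z([0,1])$, repeatedly add the image under $P_C$ and take the closed span, and close the union. This gives a separable closed subspace $H_0\supseteq z([0,1])$ with $P_CH_0\subseteq H_0$. Let $Q=P_{H_0}$. For $\xi\in C$,
$$0\ge\langle Q\xi-P_CQ\xi,\ \xi-P_CQ\xi\rangle=\|Q\xi-P_CQ\xi\|^2,$$
so $QC\subseteq C$. Since $Qx(t)=x(t)$, it follows that $QL(t)\subseteq L(t)$. Being self-adjoint, $Q$ then commutes with $P_{L(t)}$. As $n'(t)\in H_0$, we obtain $h(t)\in H_0$.

Consequently, the set $\{(t,h(t)):t\in J\}\subseteq\mathbb R\times H_0$ has at most countably many isolated points. Let $(t,h(t))$ be a non-isolated point. Choose $t_k\to t$ with $t_k\ne t$ and $h(t_k)\to h(t)$. Let $h_k$ be the projection of $h(t)$ onto $L(t)\cap L(t_k)$. The vector $h(t)-h_k$ lies in $L(t)$ and is orthogonal to this intersection, so
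$$\|P_{L(t_k)}(h(t)-h_k)\|\le c\|h(t)-h_k\|.$$
Hence
$$\sqrt{1-c^2}\,\|h(t)-h_k\|\le\operatorname{dist}(h(t),L(t_k))\le\|h(t)-h(t_k)\|\to0 .$$
Both $n(t_k)$ and $n(t)$ are orthogonal to $h_k$. Dividing $\langle n(t_k)-n(t),h_k\rangle=0$ by $t_k-t$ and passing to the limit gives $\|h(t)\|^2=\langle n'(t),h(t)\rangle=0$. $\square$

From now on we write
$$\sigma_i=1-\theta_i,\qquad N_i=I-2d_iD_i,\qquad\text{so that}\qquad I-\lambda_iD_i=\sigma_iI+\theta_iN_i .$$

**Lemma 2.6.** *Suppose that $\sigma_1\sigma_2<0$ and that (1.4) holds. Let $x,y\in C$, $L=L_x$ and $M=L_y$. Then for all $u\in L$ and $v\in M$,*
$$E(u,v):=\frac{\|u-\sigma_1P_Lv\|^2}{\theta_1}+\frac{\|v-\sigma_2P_Mu\|^2}{\theta_2}-\theta_2\|u\|^2-\theta_1\|v\|^2\ge0 .$$

*Proof.* By symmetry, we may assume that $p=\theta_1-1>0$ and $q=1-\theta_2>0$. Put $g=1-\theta_1\theta_2$. Condition (1.4) says that $g\ge c(C)pq$, and therefore
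$$\theta_1+\theta_2-2\theta_1\theta_2=\theta_1q-\theta_2p=g+pq\ge0 .$$
Let $L'$ and $M'$ be the orthogonal complements of $L\cap M$ in $L$ and $M$. Since $P_LM'\subseteq L'$ and $P_ML'\subseteq M'$, the form $E$ splits into a part on $(L\cap M)^2$ and a part on $L'\times M'$.

For $u,v\in L\cap M$, expansion gives
$$E(u,v)=\Big(\frac1{\theta_1}+\frac1{\theta_2}-2\Big)\|u-v\|^2\ge0 .$$
This settles the affine case, in which $L=M$. In the other cases $c(C)\ge0$, so $g\ge0$.

Let $B=P_L|_{M'}:M'\to L'$. Then $B^*=P_M|_{L'}$ and $\|B\|=c(L,M)\le c(C)$. For $u\in L'$ and $v\in M'$,
$$\theta_1\theta_2E(u,v)=\theta_2g\|u\|^2+\theta_1q^2\|B^*u\|^2+\theta_1g\|v\|^2+\theta_2p^2\|Bv\|^2-2(g+pq)\langle u,Bv\rangle .$$
Take the polar decomposition $B=V|B|$ and put $\tilde u=V^*u$. Then $\|\tilde u\|\le\|u\|$, $B^*u=|B|\tilde u$, and $\langle u,Bv\rangle=\langle\tilde u,|B|v\rangle$. By the spectral theorem for $|B|$, it is enough to show that
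$$\begin{pmatrix}\theta_2g+\theta_1q^2s^2&-(g+pq)s\\-(g+pq)s&\theta_1g+\theta_2p^2s^2\end{pmatrix}$$
is positive semidefinite for $0\le s\le c(C)$. The diagonal entries are nonnegative. Using $\theta_1^2q^2+\theta_2^2p^2=(g+pq)^2+2\theta_1\theta_2pq$, we find that the determinant equals
$$\theta_1\theta_2(1-s^2)(g^2-p^2q^2s^2),$$
which is nonnegative because $g\ge c(C)pq$. $\square$

For the rest of this section, assume (1.4). If $\theta_1,\theta_2\le1$, we decrease each $d_i$ to $\lambda_i/2$, which preserves inverse strong monotonicity. If one $\theta_i$ exceeds $1$, then (1.4) forces the other to be below $1$. Thus we may, and do, assume that
$$\sigma_1=\sigma_2=0\qquad\text{or}\qquad\sigma_1\sigma_2<0.\tag{2.4}$$
Let $X=H\times H$ with the Hilbert norm $\|(x,y)\|_X^2=\theta_2\|x\|^2+\theta_1\|y\|^2$.

**Lemma 2.7.** *For every $(a,b)\in X$, the equations*
$$x=P_C(\sigma_1y+\theta_1b),\qquad y=P_C(\sigma_2x+\theta_2a)\tag{2.5}$$
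*have a unique solution $(x,y)=R(a,b)$, and $R$ is Lipschitz. If $\sigma_1=\sigma_2=0$, then $R(a,b)=(P_Cb,P_Ca)$. Otherwise, with $k=-\sigma_1\sigma_2$ and $\tau=1/(1+k)$, the point $R(a,b)$ is the fixed point of*
$$\Psi(x,y)=\Big(P_C\big((1-\tau)x+\tau(\sigma_1y+\theta_1b)\big),\ P_C\big((1-\tau)y+\tau(\sigma_2x+\theta_2a)\big)\Big),$$
*which is a $\sqrt{k/(1+k)}$-contraction for the norm $(|\sigma_2|\|x\|^2+|\sigma_1|\|y\|^2)^{1/2}$.*

*Proof.* Only the case $k>0$ needs an argument. By Lemma 2.1(i), the fixed points of $\Psi$ are the solutions of (2.5). Since $\sigma_1,\sigma_2$ have opposite signs, the cross terms cancel in
$$|\sigma_2|\|(1-\tau)u+\tau\sigma_1v\|^2+|\sigma_1|\|(1-\tau)v+\tau\sigma_2u\|^2=\frac{k}{1+k}\big(|\sigma_2|\|u\|^2+|\sigma_1|\|v\|^2\big).$$
So $\Psi$ is a contraction with the stated factor. It is uniformly Lipschitz in $(a,b)$, and hence so is its fixed point. $\square$

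In the spirit of the splitting methods of Lions and Mercier [17], we compose the implicit part $R$ with the nonexpansive mappings $N_i$. Define $S:C\times C\to C\times C$ by
$$S(x,y)=R(N_2x,N_1y).$$
In other words, $(\tilde x,\tilde y)=S(x,y)$ means that
$$\tilde x=P_C\big(y-\lambda_1D_1y+\sigma_1(\tilde y-y)\big),\qquad\tilde y=P_C\big(x-\lambda_2D_2x+\sigma_2(\tilde x-x)\big).\tag{2.6}$$

**Lemma 2.8.** *Let $D_i$ be $d_i$-inverse strongly monotone for $i=1,2$, and let (1.4) hold. Then $S$ is nonexpansive for $\|\cdot\|_X$, and $\operatorname{Fix}(S)$ is the solution set of (1.1). In particular, $\operatorname{Fix}(G)$ is closed and convex, and it is nonempty if $C$ is bounded.*

*Proof.* The description of $\operatorname{Fix}(S)$ follows from (2.6). Since $N_1,N_2$ are nonexpansive, we have to prove that $R$ is nonexpansive. Fix two points of $X$ with difference $(a,b)$.

Suppose first that $\theta_1+\theta_2\le2$, that is, $\sigma_1+\sigma_2\ge0$. Let $(u,v)$ be the difference of the two values of $R$. Lemma 2.1(i) gives
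$$
\begin{aligned}
2\|u\|^2+2\|v\|^2&\le2(\sigma_1+\sigma_2)\langle u,v\rangle+2\theta_1\langle b,u\rangle+2\theta_2\langle a,v\rangle\\
&\le(\sigma_1+\sigma_2)(\|u\|^2+\|v\|^2)+\theta_1(\|b\|^2+\|u\|^2)+\theta_2(\|a\|^2+\|v\|^2).
\end{aligned}
$$
After rearranging, this is $\|(u,v)\|_X\le\|(a,b)\|_X$.

Suppose now that $\theta_1+\theta_2>2$. Then $\sigma_1\sigma_2<0$, and (1.4) forces $c(C)<1$. Let $(x(t),y(t))$, $0\le t\le1$, be the image under $R$ of the segment joining the two points. This curve is Lipschitz. Apply Lemma 2.5 to both equations in (2.5). For almost every $t$, with $L=L_{x(t)}$ and $M=L_{y(t)}$, the derivatives $u=x'(t)\in L$ and $v=y'(t)\in M$ satisfy
$$u-\sigma_1P_Lv=\theta_1P_Lb,\qquad v-\sigma_2P_Mu=\theta_2P_Ma .$$
By Lemma 2.6,
$$\|(u,v)\|_X^2\le\theta_1\|P_Lb\|^2+\theta_2\|P_Ma\|^2\le\|(a,b)\|_X^2 .$$
Integration over $t$ proves that $R$ is nonexpansive.

Finally, $\operatorname{Fix}(G)$ is closed because $G$ is continuous, and it is the image of $\operatorname{Fix}(S)$ under $(x,y)\mapsto x$. The remaining assertions follow from Lemma 2.1(ii). $\square$

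## 3 Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $D,D_1,D_2:C\to H$ be inverse strongly monotone with constants $d,d_1,d_2$, and let $F:C\to H$ be $\eta$-strongly monotone and $\ell$-Lipschitz. Let $0<\lambda<2d$, and let $\lambda_1,\lambda_2>0$ satisfy*
$$\lambda_1\lambda_2-c(C)(2d_1-\lambda_1)(2d_2-\lambda_2)\le4d_1d_2 ,$$
*which is (1.4). Assume that $\Omega=\operatorname{Fix}(G)\cap VI(C,D)\neq\emptyset$. Put $T=P_C(I-\lambda D)$, and define $S$ by (2.6) after the normalization (2.4). Starting from $(x_1,y_1)\in C\times C$, let*
$$
\begin{cases}
z_n=P_C(x_n-\alpha_nFx_n),\\
w_n\in C\times C\ \text{ with }\ \|w_n-S(Tz_n,y_n)\|_X\le\delta_n\alpha_n,\\
(x_{n+1},y_{n+1})=(1-\beta_n)(x_n,y_n)+\beta_nw_n,
\end{cases}\tag{3.1}
$$
*where $\alpha_n,\beta_n\in[0,1]$ and $\delta_n\ge0$ satisfy*

(i) $\alpha_n\to0$ *and* $\sum_{n}\alpha_n\beta_n=\infty$;

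(ii) $\limsup_n\beta_n<1$;

(iii) $\delta_n\to0$.

*Then $\Omega$ is closed and convex, and $(x_n,y_n)$ converges strongly to a solution $(x^*,y^*)$ of (1.1). Here $x^*=P_\Omega(I-F)x^*$ is the unique point of $\Omega$ such that*
$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega,\tag{3.2}$$
*and $y^*=P_C(I-\lambda_2D_2)x^*$.*

*Proof.* By Lemmas 2.8 and 2.1, $\Omega$ is closed and convex, (3.2) has a unique solution $x^*$, and $u^*=(x^*,y^*)$ is fixed by $S$. Put
$$u_n=(x_n,y_n),\qquad\tilde u_n=(\tilde x_n,\tilde y_n)=S(Tz_n,y_n),\qquad t_n=\alpha_n\beta_n,$$
$$s_n=\|u_n-u^*\|_X^2,\qquad r_n=\|x_n-z_n\|^2+\|z_n-Tz_n\|^2+\|u_n-\tilde u_n\|_X^2 .$$
Choose $\bar\beta<1$ with $\beta_n\le\bar\beta$ for large $n$. The estimates below are asserted for all sufficiently large $n$, and $K_0,K_1,K_2$ are positive constants independent of $n$. We proceed in five steps.

**Step 1.** *We show that $s_n\le K_0(\|z_n-x^*\|^2+r_n)$.*

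Both $\|x_n-x^*\|$ and $\|Tz_n-x^*\|$ are at most $\|z_n-x^*\|+\sqrt{r_n}$. Also,
$$\|\tilde x_n-x^*\|\le\|x_n-x^*\|+\sqrt{r_n/\theta_2}.$$
The second equation of (2.5) and the nonexpansiveness of $N_2$ give
$$\|y_n-y^*\|\le\sqrt{r_n/\theta_1}+|\sigma_2|\|\tilde x_n-x^*\|+\theta_2\|Tz_n-x^*\|.$$
These estimates prove the claim.

**Step 2.** *We derive a recursive inequality.*

Let $s_n'=\|(1-\beta_n)u_n+\beta_n\tilde u_n-u^*\|_X^2$. Then
$$s_n'=(1-\beta_n)s_n+\beta_n\|\tilde u_n-u^*\|_X^2-\beta_n(1-\beta_n)\|u_n-\tilde u_n\|_X^2 .$$
By Lemma 2.8,
$$\|\tilde u_n-u^*\|_X^2\le\theta_2\|Tz_n-x^*\|^2+\theta_1\|y_n-y^*\|^2.$$
Apply (2.2) and Lemma 2.4, and put $\rho=\frac12\min\{\theta_2\nu,\theta_2/2,1-\bar\beta\}$. We obtain
$$s_n'\le s_n-\beta_n\big(2\rho r_n+\theta_2\eta\alpha_n\|z_n-x^*\|^2+2\theta_2\alpha_n\langle Fx^*,z_n-x^*\rangle\big).$$
Let $\kappa=\theta_2\eta/K_0$. Since $\theta_2\eta\alpha_n\le\rho$ for large $n$, Step 1 yields
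$$s_n'\le(1-\kappa t_n)s_n+\beta_n\Gamma_n,\qquad\Gamma_n:=2\theta_2\alpha_n\langle Fx^*,x^*-z_n\rangle-\rho r_n .\tag{3.3}$$
The error in (3.1) gives
$$s_{n+1}\le\big(\sqrt{s_n'}+\delta_nt_n\big)^2\le(1+\delta_nt_n)(s_n'+\delta_nt_n).\tag{3.4}$$

**Step 3.** *We show that $\{u_n\}$ and $\{z_n\}$ are bounded.*

We have $\|z_n-x^*\|\le\sqrt{s_n/\theta_2}+\sqrt{r_n}$ and $\alpha_n\le1$. Hence Young's inequality gives
$$\Gamma_n\le\alpha_n\Big(2\theta_2\|Fx^*\|\big(\sqrt{s_n/\theta_2}+\sqrt{r_n}\big)-\rho r_n\Big)\le\alpha_n\Big(\frac\kappa2s_n+K_1\Big).$$
Once $\delta_n\le\min\{1,\kappa/4\}$ and $\kappa t_n\le1$, inequalities (3.3) and (3.4) imply
$$s_{n+1}\le\Big(1-\frac\kappa4t_n\Big)s_n+2(K_1+1)t_n .$$
By Lemma 2.3, $\{s_n\}$ is bounded. Then $\{s_n'\}$ is bounded too, and so is $\{z_n\}$ because $F$ is Lipschitz.

**Step 4.** *For every $\varepsilon>0$, we show that $\Gamma_n\le\varepsilon\alpha_n$ for all large $n$.*

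As in Maingé's treatment of quasi-nonexpansive mappings [18], we need small residuals only along a subsequence. Suppose that $\Gamma_n>\varepsilon\alpha_n$ for infinitely many $n$. Along these indices,
$$\langle Fx^*,x^*-z_n\rangle>\frac{\varepsilon}{2\theta_2},\qquad\rho r_n\le2\theta_2\alpha_n\|Fx^*\|\|z_n-x^*\|\to0 .$$
Pass to a further subsequence with $u_n\rightharpoonup(\bar x,\bar y)$. Since $r_n\to0$, we have $z_n\rightharpoonup\bar x$ and $(Tz_n,y_n)\rightharpoonup(\bar x,\bar y)$, while
$$z_n-Tz_n\to0,\qquad(Tz_n,y_n)-S(Tz_n,y_n)\to0 .$$
Lemma 2.1(ii), applied to $T$ and to $S$, shows that $\bar x\in\Omega$. But $\langle Fx^*,x^*-\bar x\rangle\ge\varepsilon/(2\theta_2)$, contrary to (3.2).

**Step 5.** *We conclude that $u_n\to u^*$.*

By Step 3 and (3.4), $s_{n+1}\le s_n'+K_2\delta_nt_n$. For each $\varepsilon>0$, Step 4 and (3.3) therefore give
$$s_{n+1}\le(1-\kappa t_n)s_n+2\varepsilon t_n$$
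for all large $n$. Lemma 2.3 yields $\limsup s_n\le2\varepsilon/\kappa$. Since $\varepsilon$ is arbitrary, $s_n\to0$. $\square$

**Remark 3.1.** One step of (3.1) evaluates each of $D,D_1,D_2,F$ once. If $\lambda_i\le2d_i$ for both $i$, then $S$ is explicit:
$$S(x,y)=\big(P_C(I-\lambda_1D_1)y,\ P_C(I-\lambda_2D_2)x\big).$$
Otherwise, when $\delta_n\alpha_n>0$, finitely many iterations of the contraction $\Psi$ produce an admissible $w_n$, and Banach's a posteriori estimate gives a stopping test. These inner iterations use only projections onto $C$. Running (3.1) does not require knowing $c(C)$.

**Corollary 3.1.** *Let $D,D_1,D_2,\overline A,f,\lambda$ and $\Omega\neq\emptyset$ be as in Theorem 1.1. Assume only that $0<\gamma<\bar\gamma/\alpha$ and that $\lambda_1,\lambda_2>0$ satisfy (1.4). Under (i)–(iii), the sequence $\{x_n\}$ given by (3.1) with $F=\overline A-\gamma f$ converges strongly to $x^*=P_\Omega(I-\overline A+\gamma f)x^*$.*

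*Proof.* This $F$ is Lipschitz and $(\bar\gamma-\gamma\alpha)$-strongly monotone. $\square$

An *order interval* is a nonempty set $\{x\in L^2(\mu):\varphi\le x\le\psi\text{ a.e.}\}$, where $\varphi,\psi$ are measurable and may take infinite values. For such sets no inner iteration is needed.

**Corollary 3.2.** *If $C$ is an order interval, Theorem 3.1 applies whenever $\lambda_1\lambda_2\le4d_1d_2$ and its other hypotheses hold. Moreover, $R(a,b)=(x,y)$ is given by*
$$\bar y=P_C\Big(\frac{\sigma_2\theta_1b+\theta_2a}{1-\sigma_1\sigma_2}\Big),\qquad x=P_C(\sigma_1\bar y+\theta_1b),\qquad y=P_C(\sigma_2x+\theta_2a).$$

*Proof.* The first assertion follows from Example 4.1(a) below. Since $P_C$ acts pointwise, it suffices to check the formula for an interval $C\subseteq\mathbb R$. If a nonincreasing function $\phi:\mathbb R\to\mathbb R$ has a fixed point $\xi$, then $P_C\xi$ is a fixed point of $P_C\phi$.

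Applied to $\phi(t)=\sigma_2(\sigma_1t+\theta_1b)+\theta_2a$, this fact shows that $\xi=\sigma_1\bar y+\theta_1b$ satisfies $\bar y=P_C(\sigma_2\xi+\theta_2a)$. Thus $\xi$ is a fixed point of the nonincreasing function $t\mapsto\sigma_1P_C(\sigma_2t+\theta_2a)+\theta_1b$. A second application gives (2.5). $\square$

We now prove the converse. The set $C$ is given in advance, and only the mappings are constructed.

**Theorem 3.2.** *Let $C$ be a closed convex subset of a real Hilbert space that is not contained in a line. Suppose that $\lambda_1,\lambda_2,d_1,d_2>0$ violate (1.4). Then there are $d_i$-inverse strongly monotone mappings $D_i:C\to H$ $(i=1,2)$ for which $\operatorname{Fix}(G)$ is nonempty and not convex. Moreover, there is $\bar x\in C$ such that (3.2) has no solution in $\Omega$ when $D=0$ and $Fx=x-\bar x$. Hence no iteration can have the conclusion of Theorem 3.1 for all mappings with these constants.*

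*Proof.* We proceed in three steps.

**Step 1.** *We find $x_0,y_0\in C$, $u\in L=L_{x_0}$ and $v\in M=L_{y_0}$ such that*
$$\|u-\sigma_1P_Lv\|<\theta_1\|v\|,\qquad\|v-\sigma_2P_Mu\|<\theta_2\|u\|.\tag{3.5}$$

*Case 1: $1/\theta_1+1/\theta_2<2$.* Then $\theta_1,\theta_2>\frac12$ and $(2\theta_1-1)(2\theta_2-1)>1$. Choose $r$ with
$$\frac1{2\theta_1-1}<r<2\theta_2-1.$$
Let $x_0=y_0$ be the midpoint of two distinct points of $C$, let $u$ be a unit vector in $L=M$, and let $v=-ru$. Then (3.5) reads $|1+r-\theta_1r|<\theta_1r$ and $|1+r-\theta_2|<\theta_2$, and both inequalities hold.

In the remaining cases $1/\theta_1+1/\theta_2\ge2$. Since (1.4) fails, $C$ is not affine and $\sigma_1\sigma_2<0$. By the symmetry of (3.5), we may assume that $p=\theta_1-1>0$ and $q=1-\theta_2>0$. Thus $\theta_1\theta_2+c(C)pq>1$.

*Case 2: $c(C)>0$.* Choose $x_0,y_0$ with $c(L,M)>0$ and $\theta_1\theta_2+c(L,M)pq>1$. Let $B:M'\to L'$ be as in the proof of Lemma 2.6. The number $\|B\|=c(L,M)$ lies in the spectrum of $|B|$. The number $1$ is not an eigenvalue of $|B|$, because $L\cap M'=\{0\}$, so it is not an isolated spectral point. Hence the spectrum contains some $s\in(0,1)$ with $\theta_1\theta_2+spq>1$. We have
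$$(\theta_1-ps)(\theta_2+qs)-1=(1-s)(\theta_1\theta_2+spq-1)>0 .$$
So any $r$ slightly smaller than $\theta_2+qs$ satisfies
$$1+prs<\theta_1r,\qquad|r-qs|<\theta_2 .\tag{3.6}$$
Take unit vectors $v_j\in M'$ with $B^*Bv_j-s^2v_j\to0$, and put $u_j=Bv_j/s$. Then
$$\|u_j\|\to1,\qquad P_Lv_j=su_j,\qquad P_Mu_j-sv_j\to0 .$$
By (3.6), the pair $(u_j,rv_j)$ satisfies (3.5) for large $j$.

*Case 3: $c(C)=0$.* Here $\theta_1\theta_2>1$. We first arrange that $\{0\}\ne M\subsetneq L$.

Let $Y$ be the closed span of $C-C$. Choose $z\in(C+Y)\setminus C$, and put $\xi=P_Cz$ and $n=z-\xi$. The convex set
$$U=\{\xi+h:\ h\in Y,\ \langle n,h\rangle>0\}$$
is disjoint from $C$. If $P_C$ were constant on $U$, then $K_\xi^\circ$ would contain $Y\cap n^\perp$, and $C$ would lie in the line $\xi+\mathbb Rn$. Hence $P_C$ is nonconstant on some segment in $U$, and so has a nonzero derivative along it at an interior point $z_*$.

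Put $y_0=P_Cz_*$. By (2.3), $M=L_{y_0}\ne\{0\}$. The nonzero vector $z_*-y_0$ belongs to $Y$ and is orthogonal to $M$. Therefore some $y\in C$ satisfies $y-y_0\notin M$. Let $x_0=(y_0+y)/2$. Since $x_0+\frac12(C-y_0)\subseteq C$, we have $M\subseteq L$. Also $y-y_0\in L\setminus M$, as required.

Choose orthonormal vectors $e_1\in M$ and $e_2\in L\cap M^\perp$, and a number $k$ with $2/\theta_2<k<2\theta_1$. Put $v=e_1$ and $u=(1-\varepsilon)e_1+\sqrt{k\varepsilon}\,e_2$. Then
$$
\begin{aligned}
\theta_1^2\|v\|^2-\|u-\sigma_1P_Lv\|^2&=(2\theta_1-k)\varepsilon+O(\varepsilon^2),\\
\theta_2^2\|u\|^2-\|v-\sigma_2P_Mu\|^2&=\theta_2(k\theta_2-2)\varepsilon+O(\varepsilon^2).
\end{aligned}
$$
Thus (3.5) holds for small $\varepsilon>0$.

**Step 2.** *We construct a system with two solutions.*

By (2.1), we can approximate $\sigma_1(v-P_Lv)$ by $a_1-a_0$ with $a_0,a_1\in K_{x_0}^\circ$. Likewise, we can approximate $\sigma_2(u-P_Mu)$ by $b_1-b_0$ with $b_0,b_1\in K_{y_0}^\circ$. By (3.5), this can be done so that
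$$\|u+a_1-a_0-\sigma_1v\|<\theta_1\|v\|,\qquad\|v+b_1-b_0-\sigma_2u\|<\theta_2\|u\| .$$
For $t>0$, put
$$z_0=x_0+ta_0,\quad z_1=x_0+t(u+a_1),\quad w_0=y_0+tb_0,\quad w_1=y_0+t(v+b_1).$$
Then $P_Cz_0=x_0$ and $P_Cw_0=y_0$. Since $P_{K_{x_0}}(u+a_1)=u$ and $P_{K_{y_0}}(v+b_1)=v$, Lemma 2.2 gives
$$x_1:=P_Cz_1=x_0+tu+o(t),\qquad y_1:=P_Cw_1=y_0+tv+o(t).$$
Fix $t$ so small that
$$\|z_1-z_0-\sigma_1(y_1-y_0)\|<\theta_1\|y_1-y_0\|,\qquad\|w_1-w_0-\sigma_2(x_1-x_0)\|<\theta_2\|x_1-x_0\| .\tag{3.7}$$
In particular, $x_0\ne x_1$ and $y_0\neq y_1$. For $j=0,1$, set
$$N_1y_j=\frac{z_j-\sigma_1y_j}{\theta_1},\qquad N_2x_j=\frac{w_j-\sigma_2x_j}{\theta_2}.$$
Extend each $N_i$ affinely to the line through its two points, and then to $H$ by first projecting onto that line. By (3.7), both extensions are contractions. Hence $D_i=(I-N_i)/(2d_i)$ is $d_i$-inverse strongly monotone. We have $(I-\lambda_1D_1)y_j=z_j$ and $(I-\lambda_2D_2)x_j=w_j$, so $x_0,x_1\in\operatorname{Fix}(G)$.

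**Step 3.** *We exclude the midpoint $\bar x=(x_0+x_1)/2$.*

Suppose that $G\bar x=\bar x$, and put $\bar y=P_C(I-\lambda_2D_2)\bar x$. Then $\bar y\notin\{y_0,y_1\}$, since otherwise $G\bar x\in\{x_0,x_1\}$. The vector $(I-\lambda_1D_1)\bar y-\bar x$ lies in $K_{\bar x}^\circ$, so it is orthogonal to $x_1-x_0\in L_{\bar x}$. Replace $N_1$ by
$$N_1+\varepsilon\operatorname{dist}(\,\cdot\,,\{y_0,y_1\})\,(x_1-x_0),$$
which is nonexpansive for small $\varepsilon>0$, and redefine $D_1$ accordingly. The points $x_0,x_1$ remain fixed by $G$ and $\bar y$ is unchanged, but the orthogonality is lost. So in all cases we can arrange that $G\bar x\ne\bar x$.

Finally, take $D=0$ and $Fx=x-\bar x$, so that $\Omega=\operatorname{Fix}(G)$. If $x^*\in\Omega$ satisfied (3.2), averaging the inequalities for $x=x_0$ and $x=x_1$ would give $-\|x^*-\bar x\|^2\ge0$. This is impossible because $\bar x\notin\Omega$. $\square$

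Theorem 3.2 chooses $D_1$ and $D_2$ independently. We make no claim of sharpness for Verma's special case $D_1=D_2$.

## 4 Examples and Numerical Results

**Example 4.1.** We compute $c(C)$ for the sets listed in the introduction.

(a) Let $C$ be an order interval. Every element of $L_x$ vanishes almost everywhere outside $\{\varphi<x<\psi\}$. Conversely, if $h$ vanishes outside this set, dominated convergence gives $(P_C(x\pm th)-x)/t\to\pm h$ as $t\downarrow0$, so $h\in L_x$. Thus the parts of $L_x$ and $L_y$ orthogonal to $L_x\cap L_y$ have disjoint supports. Hence $c(C)=0$, unless $C$ is affine and $c(C)=-1$. In both cases $\theta_1\theta_2\le1$ implies (1.4).

(b) Let $C=\{x:\langle a_j,x\rangle\le b_j,\ j=1,\dots,m\}$. Then $L_x$ is the orthogonal complement of the normals active at $x$. There are finitely many such subspaces. The vectors in the definition of $c(L_x,L_y)$ lie in $\operatorname{span}\{a_1,\dots,a_m\}$, so compactness gives $c(C)<1$. For two half-spaces with linearly independent unit normals,
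$$c(C)=c(a_1^\perp,a_2^\perp)=|\langle a_1,a_2\rangle|.$$
Every value in $[0,1)$ therefore occurs.

(c) For a ball of dimension at least $2$, the spaces $L_x$ at boundary points are the tangent hyperplanes. These form arbitrarily small nonzero angles, so $c(C)=1$. The same holds for every nonpolyhedral $C\subset\mathbb R^N$. Within its affine hull, such a set is the intersection of its tangent half-spaces [19, Theorem 18.8]. There must be infinitely many of these, and their unit normals accumulate.

In particular, a closed convex set in $\mathbb R^N$ satisfies (1.4) for some parameters with $\lambda_1/d_1+\lambda_2/d_2>4$ if and only if it is a polyhedron.

**Example 4.2.** Let $H=\mathbb R$, $C=[-50,50]$, $D_1=D_2=I$, $D=0$ and $F=I$. Then $d_1=d_2=1$. Take $\lambda_1=8$ and $\lambda_2=\frac12$. These values violate both the hypotheses of Theorem 1.1 and (1.3), but $\lambda_1\lambda_2=4d_1d_2$, so Corollary 3.2 applies. Here $Gx=P_C(-7x/2)$ and $\Omega=\{0\}$.

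Choose $\alpha_n=1/(n+1)$, $\beta_n=\frac12$, $\delta_n=0$ and $(x_1,y_1)=(10,0)$. The iterates stay in the ellipse $\frac14x^2+4y^2\le25$, the projections are inactive, and (3.1) becomes
$$z_n=\frac{n}{n+1}x_n,\qquad x_{n+1}=\frac{x_n}2+\frac{3z_n-16y_n}{26},\qquad y_{n+1}=\frac{y_n-z_n}{26}.$$

For comparison, let $\{\xi_n\}$ be generated by (1.2) with $\overline A=I$, $f=0$, the same control sequences, and $\xi_1=10$. Induction gives $0<|\xi_n|\le25$ for every $n$. Whenever $|\xi_n|\le100/7$,
$$\xi_{n+1}=\frac{2-5n}{4n+4}\,\xi_n .$$
The factor has modulus greater than $1$ for $n\ge7$, so $\{\xi_n\}$ does not converge to $0$.

| $n$ | $x_n$ | $y_n$ | $\xi_n$ |
|---|---|---|---|
| 1 | 10.000 | 0.000 | 10.000 |
| 2 | 5.577 | −0.192 | −3.750 |
| 3 | 3.336 | −0.150 | 2.500 |
| 4 | 2.049 | −0.102 | −2.031 |
| 6 | 0.802 | −0.043 | −1.752 |
| 8 | 0.322 | −0.018 | −1.807 |
| 10 | 0.131 | −0.008 | −2.050 |

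Table 1: Iterations (3.1) and (1.2) with $\lambda_1=8d_1$ and $\lambda_2=d_2/2$.
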